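\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definitions}{Definitions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of the observability of the linear Zakharov--Kuznetsov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capistrano-Filho, Komornik and Pazoto proved that the linear Zakharov--Kuznetsov equation on the two-dimensional torus is observable from every nonempty open subset of space-time, for $L^2$ initial data of zero mean in $x$. We give a short, self-contained proof of this theorem. We show that each three-point pattern occurs only finitely often among the space-time frequencies. Hence the Gram matrix of the exponentials for a smooth weight is diagonally dominant once finitely many frequencies are removed. Neither Kahane's theorem nor a covering by sparse sets is needed. The same argument determines what is observed on a full vertical segment and, for data of zero mean in $x$, on a full horizontal segment.
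\end{abstract}

\section{Introduction}

The Zakharov--Kuznetsov equation \cite{ZK} is a model for ion-acoustic waves in a magnetized plasma. This paper deals with its linear part in two space dimensions,
\begin{equation}\label{11}
\begin{cases}
u_t+u_x+u_{xxx}+u_{xyy}=0&\text{in }\TT\times\TT\times\RR,\\
u(0)=u_0&\text{in }\TT\times\TT,
\end{cases}
\end{equation}
where $\TT=\RR/2\pi\ZZ$. Our purpose is to give an elementary proof that its solutions of zero mean in $x$ are observable on arbitrarily small open sets.

\subsection{Historical background}

Vielma Leal and Pastor \cite{VP} controlled \eqref{11} from the union of a vertical and a horizontal strip. Observability on an arbitrary nonempty open set, for data of zero mean in $x$, is due to Capistrano-Filho, Komornik and Pazoto \cite[Theorem 1.3]{CKP}. It is the central result of their paper, and we know of no other proof of it in the literature.

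Their argument follows the method of Jaffard \cite{Jaffard} for rectangular plates. It rests on a theorem of Kahane \cite{Kahane}, which applies when the frequencies can be covered by finitely many families with large gaps. The construction of such a cover takes four lemmas and a corollary \cite[Section 5]{CKP}. The regions where two frequencies are close are classified, the lattice points of the hyperbolic regions are followed along the asymptotes, and the frequencies are expanded asymptotically along the resulting sequences.

We look at triples of frequencies instead of pairs. There are infinitely many close pairs, but only finitely many close triples, and an isolated pair does no harm in a Gram matrix. So the close pairs never have to be located.

The analytic ideas that we use are known. Expanding a weighted $L^2$ norm and bounding the off-diagonal terms goes back to Ingham \cite{Ingham}. Clusters of at most two frequencies appear in the work of Bourgain and Rudnick \cite[Section 9]{BR} on toral eigenfunctions, where they come from Jarn\'{\i}k's theorem on lattice points of circles. Burq and Zhu \cite{BZ} use cluster decompositions for Schr\"odinger equations. The device for restoring finitely many frequencies is due to Haraux \cite{Haraux}; see also \cite{KL}. Niu, Wang and Xiang \cite{NWX} combine a high-frequency Gram estimate with such a restoration for dispersive equations in one space dimension. Our contribution is the three-point property of the Zakharov--Kuznetsov frequencies (Proposition \ref{p41}) and the resulting short proof. We prove everything that we use beyond the basic properties of Fourier series.

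\subsection{Problem setting}

Given a set $U\subset\TT\times\TT\times\RR$, we ask whether the norm of $u_0$ is controlled by the $L^2$ norm of the restriction of $u$ to $U$. For small sets a condition on $u_0$ is unavoidable: every function of $y$ alone is a stationary solution, and it may vanish on $U$.

\subsection{Notation and main results}

We write
\begin{equation*}
u_0(x,y)=\sum_{m,n\in\ZZ}c_{m,n}e^{i(mx+ny)}.
\end{equation*}
As in \cite{CKP}, $L^2_x(\TT\times\TT)$ is the subspace of $L^2(\TT\times\TT)$ defined by $c_{0,n}=0$ for all $n$, that is, by a zero mean in $x$. The notation $A\asymp B$ means that $C_1B\le A\le C_2B$ with positive constants independent of the function considered.

Our main result is a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem 1.3]{CKP}}]\label{t11}
Let $U\subset\TT\times\TT\times\RR$ be open and nonempty. There is a constant $C_1>0$ such that
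\begin{equation}\label{12}
C_1\norm{u_0}_{L^2(\TT\times\TT)}^2\le\int_U\abs{u(x,y,t)}^2\,dx\,dy\,dt
\end{equation}
for every solution of \eqref{11} with $u_0\in L^2_x(\TT\times\TT)$. If $U$ is bounded, then the two sides of \eqref{12} are equivalent.
\end{theorem}

\begin{remark}
Boundedness is not mentioned in the statement in \cite{CKP}, but it is implicit in the proof given there. The upper estimate fails for $U=\TT\times\TT\times\RR$, because the $L^2$ norm is conserved.
\end{remark}

The method also applies to segments. Here the restrictions of $u$ are defined first when $u_0$ is a trigonometric polynomial, and then by continuity; the upper estimates below justify this.

\begin{theorem}\label{t12}
Let $x_0,y_0\in\TT$, and let $I$ be a bounded interval of positive length.
\begin{enumerate}[\upshape (i)]
\item Put $Z:=\set{(-1,0),(0,0),(1,0)}$. For $u_0\in L^2(\TT\times\TT)$ we have
\begin{equation*}
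\int_I\int_\TT\abs{u(x_0,y,t)}^2\,dy\,dt
\asymp\Bigl|\sum_{m=-1}^1c_{m,0}e^{imx_0}\Bigr|^2+\sum_{(m,n)\notin Z}\abs{c_{m,n}}^2.
\end{equation*}
\item For $u_0\in L^2_x(\TT\times\TT)$ we have
\begin{equation*}
\int_I\int_\TT\abs{u(x,y_0,t)}^2\,dx\,dt
\asymp\sum_{m\ne0}\Bigl(\abs{c_{m,0}}^2+\sum_{n\ge1}\abs{c_{m,n}e^{iny_0}+c_{m,-n}e^{-iny_0}}^2\Bigr).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is a corrected form of \cite[Theorem 1.1]{CKP}, where the right side is $\norm{u_0}^2_{L^2(\TT\times\TT)}$. The correction is necessary: $\sin(x-x_0)$ and $1-\cos(x-x_0)$ are stationary solutions that vanish for $x=x_0$. By (i), they span the space of all such unobserved solutions. Part (ii) is the equivalence on which the study of horizontal segments in \cite[Section 4]{CKP} is based.
\end{remark}

\subsection{Structure of the article}

Section \ref{s2} recalls the form of the solutions, and Section \ref{s3} establishes an Ingham type inequality. Theorem \ref{t11} is proved in Section \ref{s4}. Section \ref{s5}, which is not needed for it, contains the proof of Theorem \ref{t12}. We close with some comments in Section \ref{s6}.

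\section{Eigenfunction expansions}\label{s2}

Solving \eqref{11} for each Fourier coefficient, we see that for $u_0\in L^2(\TT\times\TT)$ the unique solution in $C(\RR;L^2(\TT\times\TT))$ is
\begin{equation}\label{21}
u(x,y,t)=\sum_{m,n\in\ZZ}c_{m,n}e^{i(mx+ny+\omega(m,n)t)},\qquad \omega(m,n):=m^3+mn^2-m.
\end{equation}
By Parseval's formula,
\begin{equation}\label{22}
\norm{u(t)}_{L^2(\TT\times\TT)}=\norm{u_0}_{L^2(\TT\times\TT)}\quad\text{for all }t\in\RR.
\end{equation}
Since the numbers $\omega(m,n)$ are integers, $u$ is $2\pi$-periodic in time, and we may regard it as a function on $\TT^3$.

\section{An Ingham type theorem}\label{s3}

In this section $\TT^d$ carries the Lebesgue measure of total mass one. We write $e_\lambda(z):=e^{i\lambda\cdot z}$, $\hat f(\lambda):=\int fe_{-\lambda}$ and $\norm{f}:=\norm{f}_{L^2(\TT^d)}$. For $\Lambda\subset\ZZ^d$, let $E(\Lambda)$ be the space of all $f\in L^2(\TT^d)$ such that $\hat f=0$ outside $\Lambda$.

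\begin{definitions}
A set $\Lambda\subset\ZZ^d$ is \emph{observable on} $U\subset\TT^d$ if there is a constant $C$ such that $\norm{f}\le C\norm{f}_{L^2(U)}$ for all $f\in E(\Lambda)$. A \emph{weight} is a nonnegative function $a\in C^\infty(\TT^d)$ with $\int a=1$.
\end{definitions}

Every weight satisfies $\sum_h\abs{\hat a(h)}<\infty$ and
\begin{equation}\label{31}
\rho(a):=\sup_{h\ne0}\abs{\hat a(h)}<1.
\end{equation}
Indeed, for $h\ne0$ the function $e_{-h}$ is not constant on the open set $\set{a>0}$, so the inequality $\abs{\int ae_{-h}}\le\int a=1$ is strict. Since $\hat a(h)\to0$ as $\abs h\to\infty$, \eqref{31} follows.

We begin with a version of Haraux's lemma.

\begin{lemma}\label{l31}
Let $K\subset U\subset\TT^d$, with $K$ compact and $U$ open and nonempty. If $\Lambda$ is observable on $K$ and $F\subset\ZZ^d$ is finite, then $\Lambda\cup F$ is observable on $U$.
\end{lemma}

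\begin{proof}
Between $K$ and $U$ we may insert any finite number of compact sets, each contained in the interior of the next one. So it suffices to add a single frequency $\mu\notin\Lambda$.

Choose a weight $b$ supported so close to $0$ that $K-\supp b\subset U$. Given $f=g+ce_\mu$ with $g\in E(\Lambda)$, set
\begin{equation*}
\varphi:=f-(be_\mu)*f,\qquad\text{so that}\qquad \hat\varphi(\lambda)=\bigl(1-\hat b(\lambda-\mu)\bigr)\hat f(\lambda).
\end{equation*}
The multiplier vanishes at $\mu$, so $\varphi\in E(\Lambda)$, and its modulus is at least $1-\rho(b)>0$ elsewhere. Using the hypothesis and then Minkowski's inequality, we get
\begin{equation*}
(1-\rho(b))\norm{g}\le\norm{\varphi}\le C\norm{\varphi}_{L^2(K)}\le 2C\norm{f}_{L^2(U)}.
\end{equation*}
Finally, $\abs{c}\,\abs{U}^{1/2}=\norm{f-g}_{L^2(U)}\le\norm{f}_{L^2(U)}+\norm{g}$. Thus both $\norm g$ and $\abs c$ are bounded by a constant multiple of $\norm{f}_{L^2(U)}$.
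\end{proof}

\begin{theorem}\label{t32}
Let $\Lambda\subset\ZZ^d$, and let $a$ be a weight supported in an open set $U\subset\TT^d$. Assume that the set
\begin{equation}\label{32}
\set{\lambda\in\Lambda\ :\ \lambda+h\in\Lambda\text{ and }\lambda+h'\in\Lambda}
\end{equation}
is finite whenever $h,h'$ are distinct nonzero vectors at which $\hat a$ does not vanish. Then $\Lambda$ is observable on $U$.
\end{theorem}

\begin{proof}
Put $\delta:=(1-\rho(a))/2>0$. Choose a finite set $H$ of nonzero vectors, on which $\hat a$ does not vanish, such that
\begin{equation*}
\sum_{h\notin H\cup\set0}\abs{\hat a(h)}\le\delta.
\end{equation*}
Let $F$ be the set of those $\lambda\in\Lambda$ for which $\lambda+h\in\Lambda$ for at least two $h\in H$. It is finite by assumption. For each $\lambda\in\Lambda':=\Lambda\setminus F$, at most one $\mu\in\Lambda$ satisfies $\mu-\lambda\in H$, and therefore
\begin{equation}\label{33}
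\sum_{\mu\in\Lambda'\setminus\set\lambda}\abs{\hat a(\mu-\lambda)}\le\rho(a)+\delta=1-\delta.
\end{equation}
Let $f=\sum_{\lambda\in\Lambda'}c_\lambda e_\lambda$ be a finite sum. Since $\hat a(0)=1$ and $\abs{\hat a(-h)}=\abs{\hat a(h)}$, it follows from \eqref{33} that
\begin{equation*}
\int a\abs f^2=\sum_{\lambda,\mu}c_\lambda\overline{c_\mu}\,\hat a(\mu-\lambda)
\ge\sum_\lambda\abs{c_\lambda}^2-\sum_{\lambda\ne\mu}\frac{\abs{c_\lambda}^2+\abs{c_\mu}^2}{2}\abs{\hat a(\mu-\lambda)}
\ge\delta\norm f^2.
\end{equation*}
By density this holds on all of $E(\Lambda')$. As $a$ is bounded, $\Lambda'$ is observable on $\supp a$. By Lemma \ref{l31}, $\Lambda=\Lambda'\cup F$ is observable on $U$.
\end{proof}

\section{Observability on small balls}\label{s4}

For $u_0\in L^2_x(\TT\times\TT)$, the solution \eqref{21} belongs to $E(\Lambda)$ with
\begin{equation*}
\Lambda:=\set{(m,n,\omega(m,n))\ :\ m,n\in\ZZ,\ m\ne0}\subset\ZZ^3.
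\end{equation*}
We check that this set satisfies the hypothesis of Theorem \ref{t32} for every weight.

\begin{proposition}\label{p41}
For any two distinct nonzero vectors $h,h'\in\ZZ^3$, only finitely many $\lambda\in\Lambda$ satisfy $\lambda+h\in\Lambda$ and $\lambda+h'\in\Lambda$.
\end{proposition}

\begin{proof}
Write $h=(k,\ell,\tau)$ and $h'=(k',\ell',\tau')$. Since $\Lambda$ is a graph, we may assume that $(k,\ell)$ and $(k',\ell')$ are distinct and nonzero; otherwise there is no such $\lambda$. We must show that the system
\begin{equation}\label{41}
\omega(m+k,n+\ell)-\omega(m,n)=\tau,\qquad
\omega(m+k',n+\ell')-\omega(m,n)=\tau'
\end{equation}
has finitely many integer solutions $(m,n)$ with $m\ne0$. For every real $s$ we have
\begin{equation}\label{42}
\omega(m+sk,n+s\ell)-\omega(m,n)=sQ+s^2L+s^3k(k^2+\ell^2)-sk,
\end{equation}
where
\begin{equation*}
Q:=k(3m^2+n^2)+2\ell mn\qquad\text{and}\qquad L:=(3k^2+\ell^2)m+2k\ell n.
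\end{equation*}
We distinguish two cases.

\medskip
(i) Suppose that $k\ell'-k'\ell\ne0$. Multiply the equations \eqref{41} by $\ell'$ and $\ell$, respectively, and subtract. The terms in $mn$ cancel, and we find that $(k\ell'-k'\ell)(3m^2+n^2)$ equals a fixed affine function of $(m,n)$. Hence the solutions form a bounded set.

\medskip
(ii) Otherwise $(k',\ell')=s(k,\ell)$ with $s\ne0,1$. By \eqref{42}, the system prescribes the values of $Q+L$ and $Q+sL$, and hence those of $Q$ and $L$.

If $k=0$, then $\ell\ne0$, $L=\ell^2m$ and $Q=2\ell mn$. These values determine $m$, and then also $n$, because $m\ne0$.

If $k\ne0$, then the value of $L$ confines $(m,n)$ to a line with direction vector $(-2k\ell,\,3k^2+\ell^2)$. At this vector the quadratic form $Q$ equals
\begin{equation*}
3k(k^2+\ell^2)(3k^2-\ell^2),
\end{equation*}
which is nonzero because $\sqrt3$ is irrational. So the restriction of $Q$ to the line is a polynomial of degree exactly two, and it takes the prescribed value at most twice.
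\end{proof}

\begin{proof}[Proof of Theorem \ref{t11}]
The set $U$ contains a small open ball that projects injectively onto an open set $V\subset\TT^3$. By Proposition \ref{p41} and Theorem \ref{t32}, applied with any weight supported in $V$, the set $\Lambda$ is observable on $V$. Together with \eqref{22} this gives, for the usual Lebesgue measure,
\begin{equation*}
2\pi\norm{u_0}_{L^2(\TT\times\TT)}^2=\int_{\TT^3}\abs u^2\le C\int_V\abs u^2\le C\int_U\abs u^2,
\end{equation*}
which proves \eqref{12}. If $U\subset\TT\times\TT\times I$ for a bounded interval $I$, then $\int_U\abs u^2\le\abs I\norm{u_0}^2_{L^2(\TT\times\TT)}$ by \eqref{22}.
\end{proof}

\section{Observability on segments}\label{s5}

We now use Theorem \ref{t32} with $d=2$ and with a weight that depends only on time.

\begin{proof}[Proof of Theorem \ref{t12}]
Suppose that a set $\Gamma\subset\ZZ^2$ has the following property:
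\begin{equation}\label{51}
\set{\gamma\in\Gamma\ :\ \gamma+(0,\tau)\in\Gamma}\text{ is finite for every integer }\tau\ne0.
\end{equation}
Take an open interval $J\subset I$ of length less than $2\pi$, and a weight $a=a(t)$ supported in $\TT\times J$. Since $\hat a$ vanishes outside $\set0\times\ZZ$, Theorem \ref{t32} shows that $\Gamma$ is observable on $\TT\times J$. The reverse estimate follows from periodicity, so that
\begin{equation}\label{52}
\int_I\int_\TT\abs f^2\asymp\sum_{\gamma\in\Gamma}\bigl|\hat f(\gamma)\bigr|^2\quad\text{for }f\in E(\Gamma).
\end{equation}
It remains to check \eqref{51} and to group the terms of equal frequency. By density we may assume that $u_0$ is a trigonometric polynomial.

\medskip
(i) The function $u(x_0,\cdot,\cdot)$ belongs to $E(\Gamma)$ with $\Gamma=\set{(n,\omega(m,n)):m,n\in\ZZ}$. The gaps
\begin{equation*}
g(m,n):=\omega(m+1,n)-\omega(m,n)=3m(m+1)+n^2
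\end{equation*}
are nonnegative, and they tend to infinity as $\abs m+\abs n\to\infty$. If $\omega(m',n)-\omega(m,n)=\tau\ne0$, then $\abs\tau\ge\min\set{g(m-1,n),g(m,n)}$. This leaves finitely many pairs $(m,n)$, and proves \eqref{51}. The only vanishing gaps are $g(-1,0)$ and $g(0,0)$. So the three indices in $Z$ share one frequency, and there is no other coincidence. Now \eqref{52} gives (i).

\medskip
(ii) The function $u(\cdot,y_0,\cdot)$ belongs to $E(\Gamma)$ with $\Gamma=\set{(m,\omega(m,n)):m,n\in\ZZ,\ m\ne0}$. We have
\begin{equation*}
\omega(m,n')-\omega(m,n)=m(n'-n)(n'+n).
\end{equation*}
If this equals $\tau\ne0$, then all three factors divide $\tau$, which proves \eqref{51}. It vanishes exactly when $n'=\pm n$. Now \eqref{52} gives (ii).
\end{proof}

\section{Further comments}\label{s6}

In \cite[Sections 6 and 7]{CKP}, exact controllability and rapid stabilization on open sets are deduced from Theorem \ref{t11} by abstract duality and feedback arguments. Those deductions use only the statement of the theorem, and we have nothing to change in them.

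Proposition \ref{p41} has no analogue for pairs: the frequencies with indices $(m,-1)$ and $(m,1)$ differ by $(0,2,0)$ for every $m$. This is why \eqref{33} allows one large off-diagonal entry in each row.

The three-point property also depends on the equation. It fails for the Schr\"odinger frequencies $(m,n,m^2+n^2)$ that underlie Jaffard's theorem, since the points with $m=0,1,2$ form the same pattern for every $n$. Theorem \ref{t32} therefore does not replace the methods of \cite{Jaffard,BZ} for that equation.

\begin{thebibliography}{99}

\bibitem{BR} J. Bourgain and Z. Rudnick, Restriction of toral eigenfunctions to hypersurfaces and nodal sets, \emph{Geom. Funct. Anal.} 22 (2012), 878--937; arXiv:1105.0018.

\bibitem{BZ} N. Burq and H. Zhu, Observability of Schr\"odinger propagators on tori in rough settings, arXiv:2509.23965.

\bibitem{CKP} R. de A. Capistrano-Filho, V. Komornik and A. F. Pazoto, Observability of the linear Zakharov--Kuznetsov equation, arXiv:2311.09844.

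\bibitem{Haraux} A. Haraux, S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, \emph{J. Math. Pures Appl.} 68 (1989), 457--465.

\bibitem{Ingham} A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, \emph{Math. Z.} 41 (1936), 367--379.

\bibitem{Jaffard} S. Jaffard, Contr\^ole interne exact des vibrations d'une plaque rectangulaire, \emph{Portugal. Math.} 47 (1990), 423--429.

\bibitem{Kahane} J.-P. Kahane, Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires, \emph{Ann. Sci. \'Ecole Norm. Sup.} 79 (1962), 93--150.

\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, New York, 2005.

\bibitem{NWX} J. Niu, M. Wang and S. Xiang, The periodic KdV with control on space-time measurable sets, arXiv:2507.13740.

\bibitem{VP} F. J. Vielma Leal and A. Pastor, Exact controllability and stabilization for linear dispersive PDE's on the two-dimensional torus, arXiv:2210.09130.

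\bibitem{ZK} V. E. Zakharov and E. A. Kuznetsov, Three-dimensional solitons, \emph{Sov. Phys. JETP} 39 (1974), 285--286.

\end{thebibliography}

\end{document}
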